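# Numerical Rank and the Exact Range of Validity of Rank Surrogates in Latent Low Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank models are usually solved after rank has been replaced by a surrogate. Zhang, Lin and Zhang solved noiseless latent low rank representation (LatLRR) for rank and for nuclear norm, and found that some minimizers of the second problem do not minimize the first. We strengthen both of their theorems. First, we find the exact minimum of the total *numerical* rank, for all tolerances and every solvable constraint $C=PZ+LQ$. For LatLRR it is the largest number of singular values of the data in a window of explicit width, and for equal tolerances the formula extends to noisy data. Second, for each data matrix of rank at least two we determine all nondecreasing singular value penalties that have the same minimizers as rank. The answer depends only on the condition number and gives sharp thresholds for the capped, MCP and SCAD penalties. Third, we show that with a perturbed or general left-hand side, *every* nuclear norm minimizer can miss the minimum rank, in the latter case by an unbounded factor.

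## 1 Introduction

High dimensional data are often modeled by a union of low dimensional subspaces, and many methods recover these subspaces by looking for a representation of lowest rank [1, 2]. Because rank is hard to optimize, it is commonly replaced by nuclear norm or by a nonconvex function of the singular values, such as the capped norm, the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) [3]. One then has to ask whether the new problem still answers the old one. The first notion below is due to Zhang, Lin and Zhang [4].

**Definition 1 (Validity and Equivalence).** A surrogate is *valid* for an instance of a rank minimization problem if all its minimizers minimize rank. It is *equivalent* to rank if the two sets of minimizers coincide.

In computations, small singular values are treated as zero. So we also study the following quantity.

**Definition 2 (Numerical Rank).** For a tolerance $a\ge0$, $\operatorname{rank}_a(Y)$ is the number of singular values of $Y$ that exceed $a$.

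The closest earlier work is [4]. Its two theorems list all minimizers of noiseless LatLRR for rank and for nuclear norm, and show that nuclear norm is not valid. That counterexample is a tie: the two solution sets always intersect. It also concerns a single surrogate and exact rank. The solution sets were later used to select a sparse representation [5] and to connect robust LatLRR with robust PCA [6], again for rank and nuclear norm.

For one-sided models, Yu and Schuurmans [7] obtained closed forms under all unitarily invariant norms. For general rank problems, Liu, Bi and Pan [8] proved that sufficiently steep surrogates, including SCAD, are equivalent to rank under suitable assumptions. Their conditions are sufficient, whereas we look for the exact boundary.

The contributions of this paper are as follows.

1. We compute the minimum total numerical rank for LatLRR and for its generalization $C=PZ+LQ$. The optimal value in [4] is the case of zero tolerance and $C=P=Q$.
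2. For each data matrix, we give a necessary and sufficient condition for a penalty to be equivalent to rank. For the usual capped penalties, there is an explicit condition number beyond which *no* minimizer minimizes rank.
3. We extend the nuclear norm theorem of [4] to a cone of left-hand sides. This removes the tie and gives counterexamples with an unbounded gap in rank.

## 2 Latent Low Rank Representation

### 2.1 Summary of Main Notations

All matrices are real. We write $s_i(Y)$ for the $i$th largest singular value of $Y$, with $s_i(Y)=0$ for $i>\operatorname{rank}(Y)$. The operator norm, nuclear norm and pseudo-inverse are $\|Y\|_2$, $\|Y\|_*$ and $Y^\dagger$. The notation $Y\succeq0$ means that $Y$ is symmetric positive semi-definite. By the Eckart–Young–Mirsky theorem,
$$\operatorname{rank}_a(Y)=\min\{\operatorname{rank}(Y-A):\|A\|_2\le a\}.\tag{1}$$

The data matrix $X$ has rank $r\ge1$ and skinny SVD $U\Sigma V^T$, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. We put
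$$\kappa=\frac{\sigma_1}{\sigma_r},\qquad \tau=\frac{\sqrt\kappa}{1+\kappa},\qquad \Delta(a,b,\rho)=a^2+b^2+ab\Big(\rho+\frac1\rho\Big).$$
The number $2\tau$ is the familiar constant of the Kantorovich inequality. The open arc
$$\Gamma=\{(a,b):a>0,\ b>0,\ \Delta(a,b,\kappa)=1\}$$
lies in $(0,1)^2$, joins $(1,0)$ to $(0,1)$, and passes through $(\tau,\tau)$.

A *penalty* is any nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, normalized by $f(1)=1$. Neither continuity nor concavity is assumed. We write $f(\infty)=\sup f$ and $F(Y)=\sum_i f(s_i(Y))$.

### 2.2 Low Rank Subspace Clustering Models

Low rank representation (LRR) [1] minimizes $\operatorname{rank}(Z)$ subject to $X=XZ$. LatLRR [2] adds a term that accounts for unobserved samples:
$$\min_{Z,L}\ \operatorname{rank}(Z)+\operatorname{rank}(L),\quad\text{s.t.}\quad X=XZ+LX.\tag{2}$$
Its minimum is $r$, and its solution set, denoted by $\mathcal R$, is parametrized in [4, Theorem 1]. Each penalty gives a surrogate problem
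$$\min_{Z,L}\ F(Z)+F(L),\quad\text{s.t.}\quad X=XZ+LX,\tag{3}$$
whose solution set we denote by $\mathcal S_f$.

We also allow the dictionaries to differ from the matrix being represented. Let $C\in\mathbb R^{m\times n}$, let $P$ have $m$ rows, and let $Q$ have $n$ columns. The generalized LatLRR with tolerances $a,b\ge0$ is
$$\min_{Z,L}\ \operatorname{rank}_a(Z)+\operatorname{rank}_b(L),\quad\text{s.t.}\quad C=PZ+LQ.\tag{4}$$
Finally, for $G\in\mathbb R^{r\times r}$ we consider
$$\min_{Z,L}\ \|Z\|_*+\|L\|_*,\quad\text{s.t.}\quad UGV^T=XZ+LX.\tag{5}$$
The nuclear norm problem of [4] is the case $G=\Sigma$. We call $\operatorname{rank}(Z)+\operatorname{rank}(L)$ the *total rank* of $(Z,L)$.

## 3 Analysis on LatLRR

Although (4) is discrete and nonconvex, its value is given by a search over one scalar.

**Theorem 1.** If the constraint of (4) is solvable, then the minimum of (4) equals $\max_{t>0}\operatorname{rank}_1(C_t)$, where
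$$C_t=(a^2PP^T+tI)^{-1/2}\;C\;(I+b^2Q^TQ/t)^{-1/2}.$$

For LatLRR this becomes a count of singular values of the data.

**Theorem 2.** Let $a,b,\eta\ge0$.

1. The minimum of $\operatorname{rank}_a(Z)+\operatorname{rank}_b(L)$ subject to $X=XZ+LX$ is
$$\max\{\,j-i+1:\ 1\le i\le j\le r,\ \Delta(a,b,\sigma_i/\sigma_j)<1\,\},\tag{6}$$
where the maximum of the empty set is $0$.
2. The minimum of $\operatorname{rank}_a(Z)+\operatorname{rank}_a(L)$ subject to $\|X-XZ-LX\|_2\le\eta$ is
$$\max_{u>0}\ \#\{\,i:\ \sigma_i>\eta+u+a^2\sigma_i^2/u\,\}.\tag{7}$$

For example, if $\sigma_i=2^{-i}$ and $a=b=0.1$, then (6) equals $7$ for every $r\ge7$. In contrast, every feasible $Z$ in LRR satisfies $V^TZV=I$, so $\operatorname{rank}_a(Z)\ge r$ for all $a<1$. This loss of numerical rank in LatLRR determines which surrogates are equivalent to rank.

**Theorem 3.** Let $r\ge2$ and let $f$ be a penalty. Then $\mathcal S_f=\mathcal R$ if and only if $f(\infty)=1$ and
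$$f(a)+f(b)>1\quad\text{for all }(a,b)\in\Gamma.\tag{8}$$
Moreover:

1. If (8) holds, then the minimum of (3) is $r$ and $f$ is valid. The set $\mathcal S_f$ consists of the pairs in $\mathcal R$ such that $f=1$ at all their nonzero singular values.
2. If $f(a)+f(b)<2-f(\infty)$ at some point of $\Gamma$, then $\mathcal S_f\cap\mathcal R=\emptyset$.
3. If $f(\infty)=1$ and neither of the above cases applies, then $\mathcal R\subsetneq\mathcal S_f$.
4. If $f$ is continuous, then $\mathcal S_f\ne\emptyset$.

For common penalties it suffices to test one point of $\Gamma$. Let $0<\theta\le1$. The capped Schatten-$p$ penalty is $f(x)=\min\{(x/\theta)^p,1\}$, where $0<p\le1$. For $0\le\lambda<\theta$, SCAD is
$$f(x)=\frac{2x}{\theta+\lambda}\ \text{ on }[0,\lambda],\qquad f(x)=1-\frac{(\theta-x)^2}{\theta^2-\lambda^2}\ \text{ on }[\lambda,\theta],\qquad f(x)=1\ \text{ on }[\theta,\infty).$$
The case $\lambda=0$ is MCP.

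**Corollary 1.** Let $r\ge2$. For each of these penalties,
$$\mathcal S_f=\mathcal R\ \text{ if }f(\tau)>\tfrac12,\qquad \mathcal S_f\supsetneq\mathcal R\ \text{ if }f(\tau)=\tfrac12,\qquad \mathcal S_f\cap\mathcal R=\emptyset\ \text{ if }f(\tau)<\tfrac12.$$
In particular, the capped Schatten-$p$ penalty is valid exactly when $\theta<2^{1/p}\tau$, and MCP is valid exactly when $\theta<(2+\sqrt2)\tau$.

The Geman penalty $f(x)=(1+\varepsilon)x/(x+\varepsilon)$, with $0<\varepsilon<1$, is valid if $1/\tau<1/\varepsilon+2$. It shares no minimizer with rank if $1/\tau>1/\varepsilon+4/(1-\varepsilon)$.

Our last theorem concerns nuclear norm. Let $\mathcal K=\{\Sigma W+M\Sigma:\ W\succeq0,\ M\succeq0\}$.

**Theorem 4.** For $G\in\mathcal K$, the complete solutions to (5) are
$$Z=VWV^T,\quad L=UMU^T,\qquad\text{where } W\succeq0,\ M\succeq0,\ \Sigma W+M\Sigma=G.\tag{9}$$
If $\sigma_1,\dots,\sigma_r$ are distinct, then the following also hold.

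1. Let $G=gg^T$, where $g$ has no zero entry. The least total rank of a feasible pair is $1$, but every solution to (5) has total rank at least $r$.
2. For almost every $G$ in a neighborhood of $\Sigma$, the least total rank of a feasible pair is $r$, but every solution to (5) has total rank at least $2r+1-\sqrt{4r+1}$. This exceeds $r$ when $r\ge3$.

When $G=\Sigma$, the equation in (9) says that $M=I-W$ and that $W$ commutes with $\Sigma$. This recovers [4, Theorem 2].

## 4 Proofs

### 4.1 Proof of Theorem 1

We begin with zero tolerance, where the answer is elementary.

**Lemma 1.** If $N=PZ+LQ$ is solvable, then the least total rank of a solution is $\operatorname{rank}(N)$.

*Proof.* Subadditivity of rank gives the lower bound. Let $N_0=(I-PP^\dagger)N$ and $\Pi=N_0^\dagger N_0$. For any solution we have $N_0=(I-PP^\dagger)LQ$. So the row space of $N_0$ lies in the row spaces of both $N$ and $Q$. Put
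$$Z_1=P^\dagger N(I-\Pi),\qquad L_1=N\Pi Q^\dagger.$$
Since $N_0(I-\Pi)=0$, we have $PZ_1=N(I-\Pi)$. Since $\Pi Q^\dagger Q=\Pi$, we have $L_1Q=N\Pi$. Hence $(Z_1,L_1)$ is a solution.

Clearly $\operatorname{rank}(L_1)\le\operatorname{rank}(N_0)$. The rows of $N(I-\Pi)$ lie in the row space of $N$ and are orthogonal to that of $N_0$. Thus $\operatorname{rank}(Z_1)\le\operatorname{rank}(N)-\operatorname{rank}(N_0)$. $\Box$

**Proposition 1.** If the constraint of (4) is solvable, then the minimum of (4) equals
$$\min\{\operatorname{rank}(C-PA-BQ):\ \|A\|_2\le a,\ \|B\|_2\le b\}.\tag{10}$$

*Proof.* Given a feasible $(Z,L)$, choose $A$ and $B$ attaining (1) for $Z$ and $L$. Then $C-PA-BQ=P(Z-A)+(L-B)Q$ has rank at most $\operatorname{rank}_a(Z)+\operatorname{rank}_b(L)$.

Conversely, given $A$ and $B$ as in (10), apply Lemma 1 to $N=C-PA-BQ$. The pair $(A+Z_1,B+L_1)$ is feasible, and by (1) its objective value is at most $\operatorname{rank}(N)$. $\Box$

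The next lemma is the main tool. For $k=1$ it is a form of Yuan's lemma [9]. It is a real, semi-definite counterpart of the theorem of Li and Sze [10] on totally isotropic subspaces of complex matrices. We follow their idea of passing to a canonical form and pairing opposite directions.

**Lemma 2.** Let $H_0,H_1$ be symmetric $d\times d$ matrices. Suppose that $H_\mu=(1-\mu)H_0+\mu H_1$ has at least $k$ nonnegative eigenvalues for every $\mu\in[0,1]$. Then the quadratic forms of $H_0$ and $H_1$ are both nonnegative on some $k$-dimensional subspace.

*Proof.* We first reduce to a generic case. Consider the pairs for which both matrices are invertible and $H_0^{-1}H_1$ has distinct complex eigenvalues. They form the complement of the zero set of a nonzero polynomial, so they are dense. For $\delta>0$, choose such a pair whose members are within operator norm $\delta/2$ of $H_0+\delta I$ and $H_1+\delta I$. All its convex combinations have at least $k$ positive eigenvalues.

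If the conclusion holds for these pairs, it follows for $(H_0,H_1)$ as $\delta\to0$, by compactness of the set of $k$-dimensional subspaces. So we assume that $(H_0,H_1)$ is generic in this sense and that every $H_\mu$ has at least $k$ positive eigenvalues.

Eigenvectors $z,z'$ of $H_0^{-1}H_1$ with different eigenvalues satisfy $z^TH_0z'=z^TH_1z'=0$. Hence $\mathbb R^d$ is a direct sum of lines and planes that are mutually orthogonal for both forms. The lines are spanned by real eigenvectors. The planes are $\{cz+\bar c\bar z:c\in\mathbb C\}$, where $z$ has a nonreal eigenvalue. The number of positive eigenvalues of $H_\mu$ is the sum of the corresponding numbers for its restrictions to these summands.

On a plane, the form of $H_\mu$ is $2\operatorname{Re}(c^2z^TH_\mu z)$. Multiplying $c$ by the imaginary unit changes its sign, so the plane contributes at most one positive eigenvalue. Two closed half-planes bounded by lines through $0$ have a common nonzero point. So some $c\ne0$ makes both forms nonnegative, and we select the corresponding vector.

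On a line spanned by $e$, the affine function $h(\mu)=e^TH_\mu e$ is nonzero at $\mu=0$ and $\mu=1$, by invertibility. If both values are positive, we select $e$. If both are negative, the line contributes no positive eigenvalue.

Let $k_0$ vectors have been selected so far. We are done unless $l=k-k_0>0$. On each remaining line $h$ changes sign. After rescaling, these lines have generators $e_i$ with $h(\mu)=\alpha_i-\mu$, or $e'_j$ with $h(\mu)=\mu-\beta_j$. Here $\alpha_i,\beta_j\in(0,1)$, and we order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. The hypothesis gives
$$\#\{i:\alpha_i>\mu\}+\#\{j:\beta_j<\mu\}\ge l\qquad(0\le\mu\le1).$$
Taking $\mu=0$ and $\mu=1$ shows that there are at least $l$ lines of each kind. Taking $\mu=\alpha_i$ with $i\le l$ shows that $\beta_{l+1-i}<\alpha_i$. Hence both forms take the positive value $\alpha_i-\beta_{l+1-i}$ at $e_i+e'_{l+1-i}$.

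We select these $l$ vectors as well. The $k$ selected vectors involve disjoint sets of summands, so they are independent and mutually orthogonal for both forms. Their span is the required subspace. $\Box$

We can now prove Theorem 1.

*Proof.* Let $w=\max_{t>0}\operatorname{rank}_1(C_t)$. We show that (10) equals $w$. Replacing $P,Q$ by $aP,bQ$, we may assume $a=b=1$ in both (10) and $C_t$. Write
$$R=(PP^T+tI)^{-1/2},\qquad S=(I+Q^TQ/t)^{-1/2},$$
so that $C_t=RCS$.

First, we prove the lower bound. If $\|A\|_2\le1$ and $\|B\|_2\le1$, then
$$R(PA+BQ)S=\Big(R\begin{bmatrix}P&\sqrt t\,I\end{bmatrix}\Big)\begin{bmatrix}A&0\\0&B\end{bmatrix}\Big(\begin{bmatrix}I\\Q/\sqrt t\end{bmatrix}S\Big).$$
The first factor has orthonormal rows and the last has orthonormal columns, so the product has norm at most $1$. By (1), $\operatorname{rank}(C-PA-BQ)\ge\operatorname{rank}_1(C_t)$ for every $t$.

Second, we show that $w$ is attained. Let $k=n-w$, which we may assume positive. On pairs of vectors $(v,x)$ define
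$$q_0(v,x)=\|v\|^2-\|x\|^2,\qquad q_1(v,x)=\|Qv\|^2-\|Cv-Px\|^2.$$
Fix $t>0$. For $y\in\mathbb R^n$, put $v=Sy$ and $x=P^TR^2Cv$. Then $Cv-Px=tR^2Cv$, and therefore
$$\|x\|^2+\|Cv-Px\|^2/t=\|RCv\|^2,\qquad \|v\|^2+\|Qv\|^2/t=\|y\|^2.$$
So $(q_0+q_1/t)(v,x)=\|y\|^2-\|C_ty\|^2$. The map $y\mapsto(v,x)$ is linear and injective. Hence $q_0+q_1/t$ is nonnegative on a subspace of dimension $n-\operatorname{rank}_1(C_t)\ge k$.

It follows that $(1-\mu)q_0+\mu q_1$ has at least $k$ nonnegative eigenvalues for $0<\mu<1$. By continuity the same holds at both endpoints. Lemma 2 gives a $k$-dimensional subspace $\mathcal T$ on which
$$\|x\|\le\|v\|,\qquad \|Cv-Px\|\le\|Qv\|.$$
These inequalities show that $v\mapsto x$ and $Qv\mapsto Cv-Px$, for $(v,x)\in\mathcal T$, are well-defined linear contractions. Extend them by zero on the orthogonal complements of their domains, and call the extensions $A$ and $B$.

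Then $(C-PA-BQ)v=0$ whenever $(v,x)\in\mathcal T$. These vectors $v$ form a space of dimension $k$, because $v=0$ forces $x=0$. Thus $\operatorname{rank}(C-PA-BQ)\le n-k=w$. $\Box$

*Remark 1.* The parameter $t$ is the diagonal scaling of robust control. For invertible $C$, deciding whether (10) is smaller than $n$ is a structured singular value problem with two full blocks, where exactness of scaling is classical [11, 12]. Theorem 1 needs exactness for a rank drop of any size, which is what Lemma 2 supplies.

### 4.2 Proof of Theorem 2

*Proof.* For the first part, take $C=P=Q=X$ in Theorem 1. The nonzero singular values of $C_t$ are
$$\sigma_i\big[(a^2\sigma_i^2+t)(1+b^2\sigma_i^2/t)\big]^{-1/2}.$$
Such a value exceeds $1$ if and only if
$$a^2+b^2+t/\sigma_i^2+a^2b^2\sigma_i^2/t<1.\tag{11}$$

If $a+b\ge1$, then the left side of (11) and $\Delta(a,b,\cdot)$ are both at least $(a+b)^2\ge1$. So the minimum and (6) are both $0$. If $a+b<1$ and $ab=0$, then (11) holds for all $i$ when $t$ is small, and both are $r$.

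In the remaining case, let $\rho>1$ solve $\Delta(a,b,\rho)=1$ and put $t=abu^2$ with $u>0$. Then (11) becomes $u/\sqrt\rho<\sigma_i<u\sqrt\rho$. The values $\sigma_i,\dots,\sigma_j$ fit into one such interval exactly when $\sigma_i/\sigma_j<\rho$. This gives (6).

For the second part, let $C=U\operatorname{diag}(\max\{\sigma_i-\eta,0\})V^T$. Then $\|X-C\|_2\le\eta$ and $C=XZ+LX$ is solvable. With $P=Q=X$, $b=a$ and $t=u^2$, the singular values of $C_t$ are, apart from zeros,
$$\frac{\max\{\sigma_i-\eta,0\}}{u+a^2\sigma_i^2/u}.$$
So Theorem 1 provides a feasible pair whose objective value is (7).

Conversely, let $(Z,L)$ be feasible and put $E=X-XZ-LX$. Choose $A$ and $B$ attaining (1) for $Z$ and $L$. Then $N=X-E-XA-BX$ has rank at most $\operatorname{rank}_a(Z)+\operatorname{rank}_a(L)$. Fix $u>0$, and let $z\in\mathbb R^r$ be a unit vector supported on the indices counted in (7). We have
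$$z^TU^TNVz\ \ge\ z^T\Sigma z-\eta-2a\|\Sigma z\|\ \ge\ \sum_i z_i^2\big(\sigma_i-\eta-u-a^2\sigma_i^2/u\big)>0.$$
Hence $NV$ is injective on this coordinate subspace, and $\operatorname{rank}(N)$ is at least its dimension. $\Box$

### 4.3 Proof of Theorem 3

Theorem 2 yields an inequality between the singular values of $Z$ and those of $L$.

**Proposition 2.** If $X=XZ+LX$, then
$$\Delta\big(s_i(Z),s_{r+1-i}(L),\kappa\big)\ge1\qquad(1\le i\le r).\tag{12}$$
If $(Z,L)\in\mathcal R$, then all nonzero singular values of $Z$ and $L$ are at least $1$.

*Proof.* Let $a=s_i(Z)$ and $b=s_{r+1-i}(L)$. Then
$$\operatorname{rank}_a(Z)+\operatorname{rank}_b(L)\le(i-1)+(r-i)<r.$$
So (6) is less than $r$, which is (12).

Now let $\operatorname{rank}(Z)=k$ and $\operatorname{rank}(L)=r-k$. If $k>0$, the choice $i=k$ gives $s_k(Z)\ge1$. If $k<r$, the choice $i=k+1$ gives $s_{r-k}(L)\ge1$. $\Box$

Conversely, every point of $\Gamma$ gives a competitor to the rank minimizers.

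**Proposition 3.** Let $r\ge2$ and $(a,b)\in\Gamma$. There is a feasible pair $(Z,L)\notin\mathcal R$ such that, for every penalty,
$$F(Z)+F(L)\le r-2+f(\infty)+f(a)+f(b).$$

*Proof.* Let $D=\operatorname{diag}(\sigma_1,\sigma_r)$ and $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Then
$$\det(D-aDJ-bJD)=\sigma_1\sigma_r\big(1-\Delta(a,b,\kappa)\big)=0.$$
Take a unit vector $v$ with $Dv=aDJv+bJDv$, and put
$$y=Dv/\|Dv\|,\qquad M_0=bJyy^T,\qquad W_0=I-D^{-1}M_0D.$$
Then $DW_0+M_0D=D$, and the singular values of $M_0$ are $b$ and $0$. Also $W_0v=v-bD^{-1}JDv=aJv$, so $s_2(W_0)\le a$.

Place $W_0$ and $M_0$ on the coordinates $1$ and $r$. Extend $W_0$ by the identity and $M_0$ by zero to $r\times r$ matrices $W$ and $M$. The pair $(VWV^T,UMU^T)$ is feasible and satisfies the bound. It has the singular value $b\in(0,1)$, so it is not in $\mathcal R$ by Proposition 2. $\Box$

We now prove Theorem 3, calling $F(Z)+F(L)$ the *cost* of a pair.

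*Proof.* A pair in $\mathcal R$ has exactly $r$ nonzero singular values, all at least $1$. So its cost is at least $r$, with equality exactly when $f=1$ at all of them. In particular, $(X^\dagger X,0)$ has cost $r$.

Suppose that $f(a)+f(b)\ge1$ on $\Gamma$. For a feasible pair, put $a_i=s_i(Z)$ and $b_i=s_{r+1-i}(L)$. If $a_ib_i=0$, then one of these numbers is at least $1$ by (12). Otherwise, dividing $(a_i,b_i)$ by $\sqrt{\Delta(a_i,b_i,\kappa)}\ge1$ gives a point of $\Gamma$. In both cases, monotonicity yields
$$f(a_i)+f(b_i)\ge1.\tag{13}$$
Summing over $i$ shows that the minimum cost is $r$.

*Part 1.* Under (8), inequality (13) is strict when $a_ib_i>0$. So a minimizer has $a_ib_i=0$ for all $i\le r$, and $f$ vanishes at its singular values of index greater than $r$. Every $a\in(0,1)$ occurs in some $(a,b)\in\Gamma$, where $f(b)\le1$. Hence (8) forces $f>0$ on $(0,\infty)$. The minimizer therefore has total rank at most $r$ and lies in $\mathcal R$. The first paragraph identifies the members of $\mathcal R$ that have cost $r$.

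*Part 2.* Proposition 3 gives a pair of cost less than $r$, while every pair in $\mathcal R$ has cost at least $r$.

*Part 3.* Here $f(a)+f(b)\ge1$ on $\Gamma$, with equality somewhere. The minimum cost is $r$, and every pair in $\mathcal R$ attains it. Proposition 3 gives a minimizer outside $\mathcal R$.

*The equivalence.* Sufficiency follows from part 1. Conversely, let $\mathcal S_f=\mathcal R$. Then every pair in $\mathcal R$ has the same cost as $(X^\dagger X,0)$, namely $r$. For $x\ge1$, let $W$ have first row $(1,\sqrt{x^2-1},0,\dots,0)$ and all other rows zero. It is idempotent of rank one, so
$$\big(VWV^T,\ U\Sigma(I-W)\Sigma^{-1}U^T\big)\in\mathcal R.$$
This pair has the singular value $x$, and hence $f(x)=1$. Thus $f(\infty)=1$. If (8) failed, Proposition 3 would give a minimizer outside $\mathcal R$.

*Part 4.* If $f(\infty)=\infty$, the cost is continuous and coercive, so its minimum is attained. Otherwise, take a minimizing sequence along which the singular vectors converge and each singular value converges in $[0,\infty]$. Let $d$ be the total number of singular values that diverge. Let $(A,B)$ be the limit of the pairs after these terms are deleted from the SVDs.

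The infimum of the cost is $df(\infty)+F(A)+F(B)$. Also $\operatorname{rank}(X-XA-BX)\le d$, because matrices of rank at most $d$ form a closed set. Lemma 1 gives a feasible pair $(A+Z_1,B+L_1)$ with $\operatorname{rank}(Z_1)+\operatorname{rank}(L_1)\le d$. By Weyl's inequality, $s_{i+\operatorname{rank}(Z_1)}(A+Z_1)\le s_i(A)$, and likewise for $B+L_1$. So this pair attains the infimum. $\Box$

### 4.4 Proof of Corollary 1

Write $\ell(x)=\log\frac{x}{1-x}$ for $0<x<1$.

**Lemma 3.** Let $f$ be a penalty and $0<\theta\le1$. Suppose that $f(\theta)=1$, and that on $(0,\theta)$ the function $f$ is differentiable, $0<f<1$, and
$$\phi(x)=\frac{x(1-x)f'(x)}{f(x)(1-f(x))}$$
is nondecreasing. If $f(\tau)\ge1/2$, then $f(a)+f(b)\ge1$ on $\Gamma$. If $f(\tau)>1/2$, then (8) holds.

*Proof.* Let $(a,b)\in\Gamma$. If $\max\{a,b\}\ge\theta$, then $f(a)+f(b)>1$. So assume $a,b<\theta$.

Put $\gamma=\kappa+1/\kappa-2=\tau^{-2}-4\ge0$. The equation of $\Gamma$ reads $1-(a+b)^2=\gamma ab$. Together with $ab\le(a+b)^2/4$, it gives $a+b\ge2\tau$. Hence
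$$\frac{(1-a)(1-b)}{ab}=1+\frac{\gamma}{1+a+b}\le1+\frac{\gamma}{1+2\tau}=\frac{(1-\tau)^2}{\tau^2}.$$
That is, $\ell(a)+\ell(b)\ge2\ell(\tau)$. In particular $\tau<\theta$.

The function $\ell\circ f\circ\ell^{-1}$ has derivative $\phi(x)$ at $\ell(x)$. So it is convex and nondecreasing on $\ell((0,\theta))$, and
$$\ell(f(a))+\ell(f(b))\ge2\ell(f(\tau)).$$
The left side has the sign of $f(a)+f(b)-1$, and the right side has the sign of $f(\tau)-1/2$. $\Box$

We now prove Corollary 1.

*Proof.* All the listed penalties are concave. So $x/f(x)$ and $(1-x)/(1-f(x))$ are nondecreasing where $0<f<1$.

For the capped Schatten-$p$ penalty, $\phi(x)=p(1-x)/(1-f(x))$. For SCAD and MCP, $\phi$ is continuous on $(0,\theta)$, and
$$\phi(x)=\frac{1-x}{1-f(x)}\ \text{ on }(0,\lambda],\qquad \phi(x)=2\cdot\frac{x}{f(x)}\cdot\frac{1-x}{\theta-x}\ \text{ on }(\lambda,\theta).$$
The last factor is nondecreasing because $\theta\le1$. So Lemma 3 applies in each case. Since $(\tau,\tau)\in\Gamma$ and $f(\infty)=1$, Theorem 3 gives the three alternatives. Solving $f(\tau)>1/2$ gives the stated thresholds.

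For the Geman penalty, take $\theta=1$. Here $\ell(f(x))=\ell(x)+\log(1+1/\varepsilon)$, so $\phi=1$. Thus $f$ is valid if $f(\tau)>1/2$, which means $1/\tau<1/\varepsilon+2$. As $f(\infty)=1+\varepsilon$, part 2 of Theorem 3 applies if $2f(\tau)<1-\varepsilon$, which means $1/\tau>1/\varepsilon+4/(1-\varepsilon)$. $\Box$

### 4.5 Proof of Theorem 4

*Proof.* As in [4], we compare nuclear norm with trace. Let $\Pi$ be an orthogonal projector, and let $Y=\sum_i s_iy_iz_i^T$ be the skinny SVD of a square matrix. Then
$$\operatorname{trace}(\Pi Y)=\sum_i s_iz_i^T\Pi y_i\le\|Y\|_*.$$
Equality holds exactly when $y_i=z_i\in\operatorname{Range}(\Pi)$ for all $i$, that is, when $Y\succeq0$ and $\operatorname{Range}(Y)\subseteq\operatorname{Range}(\Pi)$.

Multiplying the constraint of (5) by $X^\dagger$ and taking traces, we obtain
$$\operatorname{trace}(\Sigma^{-1}G)=\operatorname{trace}(VV^TZ)+\operatorname{trace}(UU^TL)\le\|Z\|_*+\|L\|_*.$$
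The feasible pairs that give equality are exactly those in (9). Such pairs exist because $G\in\mathcal K$, so they are the complete solutions.

In parts 1 and 2, the least total rank is $\operatorname{rank}(G)$ by Lemma 1.

*Part 1.* Let
$$K=\int_0^\infty e^{-x\Sigma}gg^Te^{-x\Sigma}\,dx,\qquad\text{so that}\qquad K_{ij}=\frac{g_ig_j}{\sigma_i+\sigma_j}.$$
The functions $g_ie^{-x\sigma_i}$ are linearly independent, so $K$ is positive definite. Since $\Sigma K+K\Sigma=gg^T$, we have $G\in\mathcal K$.

For any solution, adding the equation in (9) to its transpose gives
$$\Sigma(W+M)+(W+M)\Sigma=2gg^T.$$
Comparing entries, we get $W+M=2K$. Hence $\operatorname{rank}(W)+\operatorname{rank}(M)\ge r$.

*Part 2.* Consider the linear map $T(W,M)=\Sigma W+M\Sigma$ on pairs of symmetric matrices, a space of dimension $r^2+r$. For $i<j$, the entries $(i,j)$ and $(j,i)$ of $T(W,M)$ depend only on $(W_{ij},M_{ij})$, through a $2\times2$ matrix of determinant $\sigma_i^2-\sigma_j^2\ne0$. The diagonal entries are $\sigma_i(W_{ii}+M_{ii})$. So $T$ maps onto $\mathbb R^{r\times r}$ and is an open map. Since $T(I/2,I/2)=\Sigma$, the cone $\mathcal K$ contains a neighborhood of $\Sigma$, which we may take to consist of invertible matrices.

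We finish with a dimension count of the kind used for the Ledermann bound in factor analysis [13]. The symmetric matrices of rank $r-c$ form a manifold of codimension $c(c+1)/2$. So the pairs with ranks $r-c_1$ and $r-c_2$ form a manifold of dimension less than $r^2$, unless
$$c_1(c_1+1)/2+c_2(c_2+1)/2\le r.\tag{14}$$
The image under $T$ of a manifold of dimension less than $r^2$ has measure zero. Therefore, for almost every $G$, all pairs in (9) satisfy (14).

With $c=c_1+c_2$, inequality (14) implies $c^2/4+c/2\le r$, so $c\le\sqrt{4r+1}-1$. The total rank is $2r-c$, which gives the claim. $\Box$

## 5 Conclusions

The minimum total numerical rank in LatLRR has a closed form. For positive tolerances it counts the singular values of the data in a single window, and can be far below the rank. As a consequence, the condition number alone decides which penalties have the same minimizers as rank. The capped, MCP and SCAD penalties with $\theta\le1$ pass from full agreement to no common minimizer at an explicit threshold. For nuclear norm, with $r\ge3$ distinct singular values, the common minimizers found in [4] disappear under almost every small perturbation of $G$.

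Some questions are not settled here. Theorems 1 and 2 give optimal values but do not list all minimizers, and the noisy formula (7) assumes equal tolerances. For penalties with $f(\infty)>1$, Theorem 3 decides equivalence, but its conditions for validity and for failure do not meet.
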